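# UNSYMMETRIC RANK MODIFICATIONS AND THE CONVERGENCE OF THE MULTISECANT BFGS FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS formula has a block version that satisfies several secant equations $H_+S=Y$ at once. For nonquadratic objectives it generally produces an unsymmetric matrix, and so it has been symmetrized, relaxed, or supplied with exact Hessian products. We show that it can be used as it stands. Suppose that the steps satisfy the Wolfe conditions, and that past steps are retained only while the symmetric part of $Y^TS$ is positive definite with a small explicit margin. Then every direction is downhill, and $\liminf\|\nabla f(x_k)\|=0$ for every convex $f$ that is bounded below and has a Lipschitz gradient. If $f$ is also strongly convex with a Lipschitz Hessian, and the unit step is tried first, the convergence is Q-superlinear. A simple rule for discarding steps then gives R-order at least the positive root of $\tau^{n+1}=\tau^n+1$, with no linear independence assumption. The main tool is a trace inequality obtained by continuing a pencil of Hermitian updates into the complex plane. Without the margin, the method can fail on a strongly convex function with a Lipschitz gradient, even when all its matrices are symmetric positive definite.

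**Key words.** Rank reduction, rank restoration, BFGS update, multiple secant equations, global convergence, order of convergence

**AMS(MOS) subject classifications.** 65K05, 90C53, 15A45

## 1. Introduction.

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ and its gradient $g$ can be evaluated but its Hessian cannot. A quasi-Newton method takes the steps

$$x_{k+1}=x_k-\alpha_kH_k^{-1}g_k \tag{2}$$

and builds $H_k$ from the pairs $s_i:=x_{i+1}-x_i$ and $y_i:=g_{i+1}-g_i$. The BFGS matrix is made to fit the latest pair. To fit several pairs, collect them as the columns of $S$ and $Y$ and put

$$H_+:=H-HS(S^THS)^{-1}S^TH+Y(Y^TS)^{-1}Y^T, \tag{3}$$

so that $H_+S=Y$.

Chu, Funderlic and Golub [4] interpreted such formulas as a *rank reduction*, the subtraction, followed by a *rank restoration*, the addition. They gave conditions for the rank to be restored, with or without symmetry. In the symmetric case they determined when positive definiteness is restored. They left the use of several vectors in a quasi-Newton method for future work. That is our subject.

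The obstacle was identified by Schnabel [19]: a symmetric solution of $H_+S=Y$ requires $Y^TS$ to be symmetric, and for nonquadratic $f$ it generally is not. Schnabel perturbed $Y$ and proved local superlinear convergence. Gratton, Malmedy and Toint [11] and Scieur et al. [20] impose the secant equations in a least squares sense. Lee and Sun [14] symmetrize the update and add a diagonal shift, and Gubarev [12] selects and damps the pairs. Gao and Goldfarb [7] proved global and superlinear convergence of a block method in which $Y$ consists of exact Hessian products. We know of no global convergence theorem for (3) itself with several gradient differences.

We leave both the formula and the data unchanged. Write $\operatorname{sym}X:=(X+X^T)/2$ and $\operatorname{skew}X:=(X-X^T)/2$. We call a real matrix $X$ *positive definite* if $\operatorname{sym}X\succ0$. This is all that is needed for (2) to be a descent step.

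The method starts from any $x_0$ and any symmetric positive definite $H_0$. The step lengths satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k, \tag{4}$$

where $0<c_1<1/2$ and $c_1<c_2<1$. In particular $b_k:=y_k^Ts_k>0$. After step $k$ we choose a *window* of indices $I_k$ with

$$k\in I_k\subseteq I_{k-1}\cup\{k\},\qquad I_{-1}:=\emptyset .$$

The pairs in the window form $S_k$ and $Y_k$, and (3) gives $H_{k+1}$. The window is *admissible* if

$$\operatorname{sym}(Y_k^TS_k)\succeq \operatorname{diag}(\sigma_{ik}b_i)_{i\in I_k},\qquad \sigma_{ik}:=\sigma\min\{k-i+1,\ (k+1)^4\|g_i\|^2\}. \tag{5}$$

Here $\sigma\in(0,1)$ is fixed and may be arbitrarily small. The first term in the minimum retires stale pairs. The second lets in nearly dependent steps once the data are accurate.

The window $\{k\}$ is always admissible, and choosing it every time gives ordinary BFGS. Another example is any window drawn from the last $m$ steps that satisfies the *constant margin* condition

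$$\operatorname{sym}(Y_k^TS_k)\succeq\sigma_0\operatorname{diag}(b_i)_{i\in I_k},\qquad 0<\sigma_0<1; \tag{6}$$

it is admissible with $\sigma=\sigma_0/m$. We assume throughout that no $g_k$ vanishes, and we use the following hypotheses.

**(A1)** $f$ is convex, differentiable and bounded below, and $\|g(x)-g(x')\|^2\le L\,(g(x)-g(x'))^T(x-x')$ on the level set $\{f\le f(x_0)\}$.

**(A2)** $f$ is twice continuously differentiable, $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and $\nabla^2f$ is Lipschitz near the minimizer $x_*$. The line search takes $\alpha_k=1$ whenever this satisfies (4).

For convex $f$, the inequality in (A1) holds if $g$ is $L$-Lipschitz on $R^n$. It also holds for some $L$ if $f$ is $C^2$ and the level set is bounded.

Our first results extend Powell's theorems for BFGS [17] to every choice of admissible windows. Under (A1) we have $\liminf\|g_k\|=0$, and under (A2) the convergence is Q-superlinear.

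We then show what the additional vectors gain. The sequential secant method of Wolfe [21] has R-order at least the positive root $\tau_n$ of $\tau^{n+1}=\tau^n+1$, provided that it starts near the solution and its steps stay uniformly linearly independent [16]. Its stable variants evaluate auxiliary points [10], or discard pairs and are shown to converge superlinearly [2, 8]. Under (A2), with a particular rule for the windows, the present method reaches the order $\tau_n$ from any starting point. It needs neither an independence assumption nor auxiliary points.

In §2 we collect the facts about matrices and line searches that we need. In §3 we prove an unsymmetric restoration theorem and a trace theorem, then the convergence results, and finally show that the margin in (5) cannot be replaced by zero. In §4 we summarize and list what remains open.

## 2. Preliminaries.

Norms are Euclidean or spectral. For a real square matrix $X$ and a complex number $t$, define

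$$X[t]:=\operatorname{sym}X+\mathrm{i}\,t\operatorname{skew}X .$$

This matrix is Hermitian for real $t$, and $X[-\mathrm i]=X$. The *angle* $\phi(X)\in[0,\pi/2)$ of a positive definite $X$ is given by

$$\tan\phi(X):=\|(\operatorname{sym}X)^{-1/2}(\operatorname{skew}X)(\operatorname{sym}X)^{-1/2}\|.$$

Thus $\phi(X)\le\phi$ if and only if $X[t]\succ0$ for all real $t$ with $|t|<\cot\phi$. It follows that transposition and real congruence preserve the angle.

The first lemma is classical; see Golub and Van Loan [9] and Mathias [15].

**LEMMA 2.1.** *Let $H$ be positive definite, $G:=\operatorname{sym}H$ and $B:=\operatorname{skew}H$. Then $K:=H^{-1}$ is positive definite, $\phi(K)=\phi(H)$, and $W:=(\operatorname{sym}K)^{-1}$ satisfies*

$$W=HG^{-1}H^T=G+B^TG^{-1}B,\qquad G\preceq W\preceq G/\cos^2\phi(H). \tag{7}$$

*Proof.* The matrix $K=H^{-T}H^TH^{-1}$ is congruent to $H^T$, and $\operatorname{sym}K=H^{-T}GH^{-1}$. Invert this, expand $(G+B)G^{-1}(G-B)$, and note that $B^TG^{-1}B\preceq\tan^2\phi(H)\,G$. □

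The letters $G,B,K,W$ keep these meanings, with the same subscripts as $H$. We also write $C:=Y^TS$.

The next lemma is the familiar inverse form of the BFGS update. We need it without symmetry and with an arbitrary middle factor in the restoration step.

**LEMMA 2.2.** (Inversion Lemma) *Let $S$ and $Y$ be real, with $C$ nonsingular, and put $V:=I-YC^{-T}S^T$. Let $X$ and $\Lambda$ be nonsingular complex matrices such that $S^TXS$ is nonsingular. Then*

$$\left(X-XS(S^TXS)^{-1}S^TX+Y\Lambda^{-1}Y^T\right)^{-1}=V^TX^{-1}V+SC^{-1}\Lambda C^{-T}S^T. \tag{8}$$

*Proof.* Let $M:=XS(S^TXS)^{-1}S^TX$. We have $(X-M)S=0$, and hence $(X-M)V^T=X-M$. Since $S^TV=0$, the product of $X-M$ with the right side of (8) is $(X-M)X^{-1}V=V$. Since $Y^TV^T=0$, the product of $Y\Lambda^{-1}Y^T$ with the right side is $YC^{-T}S^T=I-V$. □

For the symmetric part, the usual determinant identity becomes an inequality.

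**LEMMA 2.3.** (Determinant Lemma) *If $H$ and $C$ are positive definite, then the update (3) satisfies*

$$\frac{\det G_+}{\det G}\ge\frac{\det(\operatorname{sym}C)}{\det(S^TGS)}. \tag{9}$$

*Proof.* Let the columns of $Z$ be a basis for the null space of $Y^T$. Then $[S,Z]$ is nonsingular. Put $\tilde Z:=Z-S(S^THS)^{-1}S^THZ$. Direct multiplication gives

$$[S,Z]^TH_+[S,Z]=\operatorname{diag}(C^T,\ \tilde Z^TH\tilde Z).$$

Taking symmetric parts, we get $\det[S,Z]^2\det G_+=\det(\operatorname{sym}C)\det(\tilde Z^TG\tilde Z)$. Fischer's inequality gives $\det[S,\tilde Z]^2\det G\le\det(S^TGS)\det(\tilde Z^TG\tilde Z)$. Finally, $\det[S,\tilde Z]=\det[S,Z]$. □

The progress of a step is governed by the two numbers

$$a_k:=s_k^TH_ks_k,\qquad m_k:=\frac{\|H_ks_k\|^2}{s_k^TH_ks_k}.$$

**LEMMA 2.4.** *If $H_k$ is positive definite, then (2) and (4) imply*

$$\alpha_k\ge(1-c_2)\frac{a_k}{b_k},\qquad f(x_k)-f(x_{k+1})\ge c_1\frac{\alpha_k}{m_k}\|g_k\|^2. \tag{10}$$

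*Proof.* From $H_ks_k=-\alpha_kg_k$ we get $-g_k^Ts_k=a_k/\alpha_k=\alpha_k\|g_k\|^2/m_k$. Substitute these expressions in (4). □

The last lemma is quoted from [5, Theorem 6.4]. It involves only the directions, so the symmetry of $H_k$ plays no part.

**LEMMA 2.5.** (Dennis and Moré) *Assume (A2). Let $x_{k+1}=x_k+\alpha_kd_k$ converge to $x_*$, where the descent directions satisfy $\|g_k+\nabla^2f(x_*)d_k\|=o(\|d_k\|)$. Then $\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.*

## 3. Main Results.

We first extend the definiteness criterion of [4, Corollary 3.4] to the unsymmetric update (3). The second part of the theorem says that one unsymmetric update carries with it a whole family of Hermitian reductions and restorations.

**THEOREM 3.1.** (Unsymmetric Restoration Theorem) *Let $H$ be positive definite and $C=Y^TS$ nonsingular.*

1. *$H_+$ is positive definite if and only if $C$ is. In that case $\phi(H_+)\le\max\{\phi(H),\phi(C)\}$.*
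2. *Let $t$ be real, with $K[t]\succ0$ and $C[t]\succ0$. Then $K_+[t]\succ0$ and, with $X:=K[t]^{-1}$,*

$$K_+[t]^{-1}=X-XS(S^TXS)^{-1}S^TX+Y\,C[t]^{-1}Y^T. \tag{11}$$

*Proof.* By Lemma 2.2,

$$K_+=V^TKV+(SC^{-1})\,C\,(SC^{-1})^T.$$

Symmetric and skew parts can be taken term by term, so

$$K_+[t]=V^TK[t]V+(SC^{-1})\,C[t]\,(SC^{-1})^T.$$

Under the hypotheses of part 2, both terms are positive semi-definite. A vector $x$ annihilated by both satisfies $S^Tx=0$, and therefore $x=Vx=0$. Thus $K_+[t]\succ0$. A second application of Lemma 2.2, with $\Lambda=C[t]$, gives (11).

Part 2 yields the *if* statement and the angle bound in part 1. The converse follows from $S^TH_+S=C^T$. □

In particular, the method is well defined for admissible windows, and all its directions are downhill. A window has at most $n$ elements because $C$ is nonsingular.

Powell's analysis rests on the fact that a symmetric reduction lowers the trace by at least $m_k$. This fails without symmetry. For example, if $H=\begin{bmatrix}1&2\\-2&1\end{bmatrix}$ and $s=(1,0)^T$, the reduction *raises* the trace by 3. The Hermitian matrices in (11) do obey the trace argument, but they are not the matrices that generate the steps. We transfer the information from real $t$ to $t=-\mathrm i$ by analyticity.

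**THEOREM 3.2.** (Trace Theorem) *Let $H_0$ be symmetric positive definite. Let $H_1,\dots,H_N$ be generated by (3), with every $C_k=Y_k^TS_k$ positive definite, and let $s_k\neq0$ lie in the range of $S_k$. Put*

$$T_N:=\operatorname{tr}H_0+\sum_{k<N}\operatorname{tr}\left(Y_k(\operatorname{sym}C_k)^{-1}Y_k^T\right).$$

*Then $\operatorname{tr}W_k\le T_k$ for $k\le N$, and $m_k\le T_k$ for $k<N$. If in addition $\phi(C_k)\le\phi$ for all $k$, where $0<\phi<\pi/2$, then*

$$\Big(\sum_{k<N}m_k^p\Big)^{1/p}\le c\,T_N \tag{12}$$

*in each of the following cases:*

1. *$p=1$, with $c$ depending only on $n$ and $\phi$;*
2. *$p>\pi/(\pi-2\phi)$, with $c$ depending only on $p$ and $\phi$.*

*Proof.* Equation (11) at $t=0$ gives $\operatorname{tr}W_k\le T_k$. By (7), $m_k\le\|H_kG_k^{-1/2}\|^2=\|W_k\|\le T_k$.

Now assume the angle bound and put $\gamma:=\tan\phi$. By Theorem 3.1 and Lemma 2.1, $\phi(K_k)=\phi(H_k)\le\phi$ for all $k$. Scale $s_k$ so that $s_k^TW_ks_k=1$, and define

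$$F_k(t):=K_k[t]^{-1}s_k=W_k^{1/2}(I+tJ_k)^{-1}W_k^{1/2}s_k,\qquad J_k:=\mathrm i\,W_k^{1/2}(\operatorname{skew}K_k)W_k^{1/2}.$$

The matrix $J_k$ is Hermitian, with $\|J_k\|\le\gamma$. Since $F_k(-\mathrm i)=H_ks_k$, (7) gives

$$m_k\le\|F_k(-\mathrm i)\|^2/\cos^2\phi. \tag{13}$$

Fix $t_0\in(0,1/\gamma)$ and let $t\in[-t_0,t_0]$. With $X=K_k[t]^{-1}$, the matrix subtracted in (11) is $X^{1/2}\Pi X^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $X^{1/2}S_k$. Its trace is therefore at least

$$\frac{\|Xs_k\|^2}{s_k^TXs_k}\ge(1-t_0\gamma)\|F_k(t)\|^2 .$$

Also $C_k[t]\succeq(1-t_0\gamma)\operatorname{sym}C_k$ and $K_0[t]^{-1}=H_0$. Taking traces in (11) and summing, we obtain

$$\sum_{k<N}\|F_k(t)\|^2\le\frac{T_N}{(1-t_0\gamma)^2},\qquad -t_0\le t\le t_0. \tag{14}$$

To prove case 1, take $t_0=1/(2\gamma)$ and fix $n$ distinct points $t_1,\dots,t_n$ in $[-t_0,t_0]$. The function $\det(I+tJ_k)F_k(t)$ is a vector polynomial of degree less than $n$. The determinant has modulus at most $2^n$ at each $t_l$, and at least 1 at $-\mathrm i$. Lagrange interpolation therefore gives

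$$\|F_k(-\mathrm i)\|^2\le c(n,\phi)\sum_{l=1}^n\|F_k(t_l)\|^2 .$$

Now (12) follows from (13) and (14).

To prove case 2, let $\theta(t)$ be the angle that $[-t_0,t_0]$ subtends at a point $t$ of the open lower half-plane. This is a bounded harmonic function with boundary value $\pi$ on the open segment. As $t_0\to1/\gamma$, we have $\theta(-\mathrm i)=2\arctan t_0\to\pi-2\phi>\pi/p$. Hence we can choose $t_0<1/\gamma$ and $\delta\in(0,\theta(-\mathrm i))$ so that

$$\frac{\theta(-\mathrm i)-\delta}{\pi-\delta}=\frac1p .$$

The domain $D:=\{\theta>\delta\}$ is bounded by the segment and a circular arc. The harmonic measure of the segment in $D$, seen from $-\mathrm i$, is $1/p$. Let $\nu$ be this measure on the segment, normalized to have mass one.

The closure of $D$ is compact and meets the real axis only in the segment. So there is a constant $d=d(p,\phi)>0$ such that $|1+t\zeta|\ge d$ for all $t\in\overline D$ and $\zeta\in[-\gamma,\gamma]$. Thus $F_k$ is holomorphic near $\overline D$, and $\|F_k\|^2\le T_N/d^2$ on $\overline D$.

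The function $\log\|F_k\|^2$ is subharmonic, so it is bounded by the harmonic extension of its boundary values (see [18]). Together with Jensen's inequality, this gives

$$\log\|F_k(-\mathrm i)\|^2\le\frac1p\log\int\|F_k\|^2d\nu+\Big(1-\frac1p\Big)\log\frac{T_N}{d^2}.$$

Equivalently,

$$\|F_k(-\mathrm i)\|^{2p}\le(T_N/d^2)^{p-1}\int\|F_k\|^2d\nu .$$

The measure $\nu$ does not depend on $k$. Summing over $k$ and using (13) and (14) proves (12). □

As $\phi\to0$, the threshold in case 2 tends to Powell's exponent $p=1$. We next bound the step lengths. Here it matters that the older secant equations hold exactly.

**LEMMA 3.3.** *Assume (A1). Suppose that all windows satisfy (6) and have at most $q$ elements. Then*

$$T_N\le\bar T_N:=\operatorname{tr}H_0+NqL/\sigma_0$$

*and*

$$\Big(\prod_{k<N}\alpha_k\Big)^{1/N}\ge\beta_N:=(1-c_2)\,\sigma_0^q\left(\frac{\det H_0}{(\bar T_N/n)^n}\right)^{1/N}. \tag{15}$$

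*Moreover $\beta_N\to(1-c_2)\sigma_0^q$.*

*Proof.* By (6) and (A1),

$$\operatorname{tr}\left(Y_k(\operatorname{sym}C_k)^{-1}Y_k^T\right)\le\sum_{i\in I_k}\frac{\|y_i\|^2}{\sigma_0b_i}\le\frac{qL}{\sigma_0}.$$

Every $i\in I_k$ other than $k$ belongs to $I_{k-1}$. For such $i$ we have $H_ks_i=y_i$, and so $s_i^TG_ks_i=b_i$. Hadamard's inequality gives $\det(S_k^TG_kS_k)\le a_k\prod_{i\in I_k\setminus\{k\}}b_i$. By (6), (9) and (10),

$$\frac{\det G_{k+1}}{\det G_k}\ge\sigma_0^q\,\frac{b_k}{a_k}\ge\frac{(1-c_2)\sigma_0^q}{\alpha_k}.$$

Multiply these inequalities and use $\det G_N\le(\operatorname{tr}W_N/n)^n\le(\bar T_N/n)^n$ to obtain (15). The limit holds because $\bar T_N$ grows linearly. □

**THEOREM 3.4.** (Global Convergence Theorem) *Assume (A1). For every choice of admissible windows, $\liminf\|g_k\|=0$. If the level set is bounded, then $f(x_k)\to\min f$.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Then (6) holds with $\sigma_0=\sigma\min\{1,\epsilon^2\}$, and Lemma 3.3 applies with $q=n$. By the arithmetic-geometric mean inequality, $\sum_{k<N}\alpha_k\ge\beta N$ for all $N$, where $\beta:=\inf_N\beta_N>0$. Summation by parts gives $\sum_k\alpha_k/(k+1)=\infty$.

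By Theorem 3.2, $m_k\le\bar T_k=O(k+1)$. Hence (10) implies $f(x_k)\to-\infty$, a contradiction.

If the level set has diameter $R$, convexity gives $f(x_k)-\min f\le R\|g_k\|$. The last assertion follows because $f(x_k)$ decreases. □

No bound on the asymmetry was used in this theorem. With such a bound we also obtain rates. For the complexity of ordinary BFGS on convex functions, see [6].

**COROLLARY 3.5.** *Under the hypotheses of Lemma 3.3, suppose that $\phi(C_k)\le\phi$ for all $k$, where $0<\phi<\pi/2$. Let $p$ and $c$ be as in either case of Theorem 3.2, and put*

$$\rho_N:=\frac{c_1\beta_NN^{1+1/p}}{c\,\bar T_N},\qquad \Delta_k:=f(x_k)-\inf f .$$

1. *If the level set has finite diameter $R$, then $\Delta_N\le R^2/\rho_N$.*
2. *If $f$ is $\mu$-strongly convex, then $\Delta_N\le e^{-2\mu\rho_N}\Delta_0$.*

*Proof.* By (12), the geometric mean of $m_0,\dots,m_{N-1}$ is at most $c\bar T_NN^{-1/p}$. With (15) and the arithmetic-geometric mean inequality, this gives $\sum_{k<N}c_1\alpha_k/m_k\ge\rho_N$.

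In the first case $\|g_k\|\ge\Delta_k/R$, so (10) gives $1/\Delta_{k+1}-1/\Delta_k\ge c_1\alpha_k/(R^2m_k)$. In the second case $\|g_k\|^2\ge2\mu\Delta_k$, so $\Delta_{k+1}\le(1-2\mu c_1\alpha_k/m_k)\Delta_k$. Summing the first inequalities and multiplying the second proves the claims. □

The number $\rho_N$ grows like $N^{1/p}$. The choice $p=1$ thus gives the rate $O(1/N)$ in the first case and a linear rate in the second.

We return to general admissible windows. The next proof adapts the potential function of Byrd and Nocedal [3] by taking the trace of $W$ but the determinant of $G$.

**THEOREM 3.6.** (Superlinear Convergence Theorem) *Assume (A2). For every choice of admissible windows, the matrices $H_k$ are bounded, $\alpha_k=1$ for all large $k$, and $x_k\to x_*$ Q-superlinearly.*

*Proof.* Since (A2) implies (A1), Theorem 3.4 gives $x_k\to x_*$. Formulas (2)–(4) are invariant under linear changes of variable. We may therefore assume $\nabla^2f(x_*)=I$, keeping the numbers $\sigma_{ik}$ as they were.

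Put $e_k:=\|x_k-x_*\|$. Then $e_k$ is comparable to $\|g_k\|$ in either set of variables, and $b_k$ is comparable to $\|s_k\|^2$. Since $f(x_k)$ decreases, $e_k=O(e_i)$ uniformly for $i\le k$. In particular, $\|y_i-s_i\|=O(e_i\|s_i\|)$.

We first show that the windows become accurate. At step $k$, define for $i\le k$

$$u_i:=\frac{s_i}{\sqrt{\sigma_{ik}b_i}},\qquad z_i:=\frac{y_i-s_i}{\sqrt{\sigma_{ik}b_i}},\qquad\text{so that}\quad\|z_i\|=O(e_i/\sqrt{\sigma_{ik}}). \tag{16}$$

Let $U$ and $E$ have the columns $u_i$ and $z_i$ for $i\in I_k$. The diagonal of (5) shows that $\sigma_{ik}\le1$ for these $i$. So either $k-i<1/\sigma$ and $\sigma_{ik}\ge\sigma$, or the second term attains the minimum in (5). Consequently

$$\|E\|=O(\eta_k),\qquad \eta_k:=(k+1)^{-2}+\max_{0\le k-i<1/\sigma}e_i\ \longrightarrow\ 0 .$$

Admissibility says that $\|U\xi\|^2+(U\xi)^TE\xi\ge1$ for every unit vector $\xi$. Hence $\|U\xi\|\ge1/2$ as soon as $\|E\|\le1$.

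Multiplying $S$ and $Y$ on the right by the same nonsingular matrix does not change the update, the angle of $C$, the terms of $T_N$, or the right side of (9). Orthonormalizing $U$, we may thus assume for large $k$ that

$$S_k^TS_k=I,\qquad\|Y_k-S_k\|=O(\eta_k). \tag{17}$$

It follows that $\phi(C_k)\to0$, so $\sup_k\phi(C_k)<\pi/2$. It also follows that $T_N=O(N)$. By case 1 of Theorem 3.2,

$$\sum_{k<N}m_k=O(N). \tag{18}$$

Now define $\Phi_k:=\operatorname{tr}W_k-\log\det G_k$. Since $W_k\succeq G_k$, we have $\Phi_k\ge n$. For large $k$ put

$$A:=S_k^TW_kS_k,\qquad A':=S_k^TG_kS_k,\qquad Q:=W_kS_k-S_kA .$$

Then $S_k^TW_k^2S_k=A^2+Q^TQ$. By (9), by (11) at $t=0$, and by (17),

$$\Phi_{k+1}\le\Phi_k-\psi_k+O(\eta_k), \tag{19}$$

where

$$\psi_k:=\operatorname{tr}(A^{-1}Q^TQ)+\operatorname{tr}(A-A')+\left(\operatorname{tr}A'-\log\det A'-|I_k|\right).$$

Each of the three terms is nonnegative.

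Since $\eta_k\to0$, (19) shows that the averages of $\psi_k$ tend to zero. Combining this with (18), we find that for large $N$ at least half the indices $k<N$ have $\psi_k\le1$ and $m_k$ below a fixed constant. For such $k$ the eigenvalues of $A'$ are at least $\exp(-2)$, so $a_k\ge\exp(-2)\|s_k\|^2$. By (10), $\alpha_k$ is then bounded away from zero, and the step reduces $f(x_k)-f(x_*)$ by a fixed fraction. Thus $e_k\to0$ R-linearly, and $\sum\eta_k<\infty$.

Returning to (19), we see that $\Phi_k$ is bounded and $\psi_k\to0$. The first fact bounds $G_k$, $G_k^{-1}$ and $W_k$, and then $H_k$ by (7). The second gives $\|A'-I\|\to0$, $\|A-A'\|\to0$ and $\|Q\|\to0$. Hence $\|(W_k-I)S_k\|\to0$. Since $A-A'=(B_kS_k)^TG_k^{-1}(B_kS_k)$, we also have $\|B_kS_k\|\to0$. Therefore

$$(H_k-I)S_k=(W_k-I)S_k-B_k^TG_k^{-1}B_kS_k+B_kS_k$$

tends to zero in norm. The direction $d_k=-H_k^{-1}g_k$ lies in the range of $S_k$, and $g_k+d_k=(I-H_k)d_k$. Lemma 2.5 completes the proof. □

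So far the windows have been arbitrary. To profit from the old pairs, we discard one only when we must, and we choose it among those involved in a near dependence.

**Deletion rule.** Start with $\mathcal I:=I_{k-1}\cup\{k\}$, and form the symmetric matrix $\Gamma$ with entries

$$\Gamma_{ij}:=\frac{y_i^Ts_j+y_j^Ts_i}{2\sqrt{\sigma_{ik}b_i\,\sigma_{jk}b_j}},\qquad i,j\in\mathcal I .$$

If its smallest eigenvalue is at least 1, set $I_k:=\mathcal I$. Otherwise take a corresponding unit eigenvector $\xi$, delete an index $i\ne k$ with the largest $|\xi_i|$, and repeat.

The rule ends with an admissible window, because $\{k\}$ is admissible.

**THEOREM 3.7.** (Secant Order Theorem) *Assume (A2), and choose the windows by the deletion rule. Then there is a constant $c>0$ such that*

$$\|x_k-x_*\|\le\exp(-c\,\tau_n^k)$$

*for all large $k$, where $\tau_n>1$ is the positive root of $\tau^{n+1}=\tau^n+1$.*

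*Proof.* We keep the variables and the notation (16) of the preceding proof. Since $\sigma_{ik}$ is at least a constant times $e_i^2$,

$$\|z_i\|=O(1),\qquad 1+\|u_i\|^2=O(e_i^{-2}), \tag{20}$$

uniformly for $i\le k$. Also $\|u_i\|^2$ is comparable to $1/\sigma_{ik}$. Since $\sigma_{kk}=O(\sigma_{ik})$, we have $\|u_i\|=O(\|u_k\|)$. Linear convergence gives $\sigma_{kk}\to0$, so $\|u_k\|\to\infty$.

Using the scaling of step $k$, define

$$D_k:=\det\Big(I+\sum_{i\in I_k}u_iu_i^T\Big),\qquad X_k:=I+\sum_{i\in I_{k-1}}u_iu_i^T .$$

We show that a step which makes little progress enlarges $D_k$. Telescoping determinants in this way is a standard device in recursive least squares [13].

First we claim that, for large $k$,

$$1+u_k^TX_k^{-1}u_k=O(D_k/D_{k-1}). \tag{21}$$

Since $\sigma_{ik}\le16\sigma_{i,k-1}$ for $i<k$, we have $\det X_k\ge16^{-n}D_{k-1}$. Adding $u_ku_k^T$ multiplies this determinant by the left side of (21). At most $n$ deletions follow, so it suffices to show that each loses only a bounded factor.

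Consider a deletion. Let $U$ and $E$ now have the columns $u_i$ and $z_i$ for $i\in\mathcal I$. Then

$$\|U\xi\|^2+(U\xi)^TE\xi=\xi^T\Gamma\xi<1,$$

and so $\|U\xi\|=O(1)$ by (20). If $i$ is the deleted index, then

$$|\xi_k|\,\|u_k\|\le\|U\xi\|+\sum_{j\ne k}|\xi_j|\,\|u_j\|=O(1)+O(|\xi_i|\,\|u_k\|).$$

Hence $|\xi_k|\le o(1)+O(|\xi_i|)$. Since $1\le\xi_k^2+n\xi_i^2$, the number $|\xi_i|$ is bounded away from zero. The deletion multiplies $\det(I+UU^T)=\det(I+U^TU)$ by

$$\left[(I+U^TU)^{-1}\right]_{ii}\ge\frac{\xi_i^2}{1+\|U\xi\|^2},$$

by Cramer's rule and the Cauchy–Schwarz inequality. This proves (21).

Next we bound the error. For $i\in I_{k-1}$, the secant equation gives $(H_k-I)u_i=z_i$. By (20) and the boundedness of $H_k$, the matrix $(H_k-I)X_k(H_k-I)^T$ is bounded. Thus

$$\|(H_k-I)u_k\|^2=O(u_k^TX_k^{-1}u_k).$$

For large $k$ we have $\alpha_k=1$, and so

$$g_{k+1}=y_k-H_ks_k=\sqrt{\sigma_{kk}b_k}\,\big(z_k-(H_k-I)u_k\big).$$

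Since $\sigma_{kk}b_k=O(k^4e_k^4)$, (21) gives

$$e_{k+1}^2=O\left(k^4e_k^4\,D_k/D_{k-1}\right). \tag{22}$$

By Theorem 3.6 the errors eventually decrease to zero. For large $k$, the $n$ smallest of $e_0,\dots,e_k$ are therefore the last $n$, and they are less than one. Hadamard's inequality, (20) and $|I_k|\le n$ give

$$1\le D_k=O\Big(\prod_{j=k-n+1}^ke_j^{-2}\Big). \tag{23}$$

Fix a large $k_0$, and put $\ell_k:=-\log e_k$ and $\Sigma_k:=\sum_{j=k_0}^k\ell_j$. Take logarithms in (22), sum, and apply (23):

$$\sum_{j=k_0}^k(2\ell_j-\ell_{j+1})\le\sum_{j=k-n+1}^k\ell_j+O(k\log k).$$

The left side equals $\Sigma_k+\ell_{k_0}-\ell_{k+1}$. Hence

$$\ell_{k+1}\ge(1-\epsilon_k)\Sigma_{k-n},\qquad 0\le\epsilon_k=O(k\log k)/\Sigma_{k-n}. \tag{24}$$

By linear convergence, $\Sigma_k$ grows at least quadratically, so $\epsilon_k\to0$. Then (24) gives $\Sigma_{k+1}\ge\frac32\Sigma_{k-n}$ for large $k$. Thus $\Sigma_k$ grows exponentially, and $\sum\epsilon_k<\infty$.

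Finally, (24) implies $\Sigma_{k+1}\ge(1-\epsilon_k)(\Sigma_k+\Sigma_{k-n})$. Since $\tau_n^{k+1}=\tau_n^k+\tau_n^{k-n}$, the minimum of $\Sigma_j/\tau_n^j$ over $k-n\le j\le k$ is multiplied by at least $1-\epsilon_k$ when $k$ advances. This minimum is therefore bounded away from zero, and (24) gives $\ell_k\ge c\tau_n^k$. □

For ordinary BFGS, the condition $y^Ts>0$ that preserves definiteness is the only condition imposed on the update. Our last theorem shows that definiteness no longer suffices once two vectors are used. The example lies entirely within the symmetric setting of [4, Corollary 3.4].

**THEOREM 3.8.** (Failure without a Margin) *Let $c_2>3/4$. There is a strongly convex function on $R^3$ with Lipschitz gradient, and a run of (2)–(4) with $I_{2j}=\{2j\}$ and $I_{2j+1}=\{2j,2j+1\}$, such that every $Y_k^TS_k$ and every $H_k$ is symmetric positive definite, but $x_k$ converges to a nonstationary point.*

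*Proof.* We construct the sequences first and the function afterwards. Take $x_0=0$, $g_0=(1,\frac12,1)^T$ and $H_0=\operatorname{diag}(\eta,1,1/\eta)$. The positive numbers $\eta,\eta_0,\eta_1,\dots$ will be chosen below.

Cycle $j$ consists of steps $2j$ and $2j+1$. Let $u$ be the unit vector along $H_{2j}^{-1}g_{2j}$, put $p:=u^Tg_{2j}>0$, and set

$$s_{2j}=y_{2j}:=-\tfrac12p\,u .$$

Take $\alpha_{2j+1}=\frac12$ and write

$$s_{2j+1}=-a\,u-t\,v,$$

where $(u,v,w)$ is an orthonormal frame and $t>0$. The positivity of $t$ is verified inductively below. Put $r:=v^Tg_{2j}$ and set

$$y_{2j+1}:=-a\,u+z,\qquad z:=2^{-j}w-\eta_jv .$$

The matrix

$$C_{2j+1}=\begin{bmatrix}p^2/4&pa/2\\pa/2&a^2+\eta_jt\end{bmatrix}$$

is symmetric positive definite. Column operations turn the two pairs into $(u,u)$ and $(-tv,z)$. The reduced matrix annihilates $u$ and $v$, so

$$H_{2j+2}=\lambda ww^T+uu^T+\frac{zz^T}{\eta_jt}, \tag{25}$$

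where $\lambda>0$ does not depend on $\eta_j$.

Suppose that $r>0$ and $p/2-a>0$. Let $\eta_j\to0$, and mark the quantities of the next cycle with primes. The components of $g_{2j+2}$ along $u$ and $v$ tend to $p/2-a$ and $r$. Inverting (25) gives

$$\eta_j^2H_{2j+2}^{-1}\to4^{-j}\lambda^{-1}vv^T .$$

Therefore $u'\to v$ and $p'\to r$. Moreover the matrix subtracted at step $2j+2$, which is $gg^T/(g^TH^{-1}g)$ evaluated at that step, tends to zero. Hence

$$H_{2j+3}=uu^T+vv^T+\lambda ww^T+o(1)+\frac{zz^T}{\eta_jt},$$

and the Sherman–Morrison formula gives $H_{2j+3}^{-1}\to uu^T+vv^T$. It follows that $s_{2j+3}\to-\frac r4v-\frac12(\frac p2-a)u$. So $t'>0$ for small $\eta_j$ and, with a suitable sign for $w'$,

$$(u',v',w')\to(v,u,w),\quad p'\to r,\quad r'\to\tfrac p2-a,\quad a'-\tfrac{p'}4\to0,\quad t'-\tfrac{r'}2\to0. \tag{26}$$

In the same way, as $\eta\to0$, the frame of cycle 0 tends to the coordinate frame, and its $(p,r,a,t)$ tends to $(1,\frac12,\frac14,\frac14)$.

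Fix a small $\delta>0$. Choose $\eta$ so that the limits for cycle 0 hold to within $\delta$. Then choose each $\eta_j\le\delta4^{-j}$ in turn so that (26) holds to within $\delta4^{-j}$. We get $p'=r+O(\delta4^{-j})$ and $r'=p/4+O(\delta4^{-j})$. The numbers $2^jp$ and $2^{j+1}r$ are thus exchanged in each cycle, up to the summable errors $O(\delta2^{-j})$. By induction,

$$2^j(p,r,a,t)=(1,\tfrac12,\tfrac14,\tfrac14)+O(\delta),$$

with absolute constants. This justifies the positivity assumptions. Likewise, $u$ and $v$ stay within $O(\delta)$ of the first two coordinate vectors, in alternating order, and $w$ stays within $O(\delta)$ of the third.

Put $h_k:=2^{-\lfloor k/2\rfloor}$. For small $\delta$ and all $k,l$, the construction gives

$$\|s_k\|,\|y_k\|=O(h_k),\qquad b_k\ge h_k^2/20,\qquad y_l^Ts_k\ge-O(\delta)h_kh_l. \tag{27}$$

Thus $x_k$ converges, while the third component of $g_k$ stays above $1-O(\delta)$. The ratio $b_k/(-g_k^Ts_k)$ equals $\frac12$ for even $k$ and $\frac14+O(\delta)$ for odd $k$. Hence the values

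$$f_0:=0,\qquad f_{k+1}:=f_k+g_k^Ts_k+b_k/2$$

satisfy (4) when $\delta$ is small.

It remains to interpolate these data. For $i<m$,

$$f_m-f_i-g_i^T(x_m-x_i)=\sum_{i\le k<m}\frac{b_k}2+\sum_{i\le l<k<m}y_l^Ts_k,$$

$$f_i-f_m-g_m^T(x_i-x_m)=\sum_{i\le k<m}\frac{b_k}2+\sum_{i\le k<l<m}y_l^Ts_k .$$

By (27), both expressions are at least $h_i^2/50$ for small $\delta$. In particular the points $x_k$ are distinct. Also $\|x_m-x_i\|$ and $\|g_m-g_i\|$ are $O(h_i)$. So for small $\mu>0$ and large $L$, the data $\tilde f_k:=f_k-\mu\|x_k\|^2/2$ and $\tilde g_k:=g_k-\mu x_k$ satisfy

$$\tilde f_m-\tilde f_i-\tilde g_i^T(x_m-x_i)\ge\frac1{2L}\|\tilde g_m-\tilde g_i\|^2\qquad\text{for all } i,m .$$

By the theorem of Azagra and Mudarra [1], data satisfying this inequality on an arbitrary set are the values and gradients of a convex function on the whole space with Lipschitz gradient. Adding $\mu\|x\|^2/2$ to that function gives $f$. □

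## 4. Summary and Conclusions.

The asymmetry of the multisecant BFGS formula need not be repaired. An unsymmetric reduction and restoration is the value at $t=-\mathrm i$ of a pencil of Hermitian ones, and enough of the trace argument survives the passage from real to complex $t$.

With Wolfe steps and any admissible windows, the formula is globally convergent under (A1), in the sense of Theorem 3.4, and Q-superlinearly convergent under (A2). With the deletion rule, under (A2), it attains the order of the sequential secant method and eventually uses one gradient per iteration. Positive definiteness alone does not guarantee convergence.

Several questions remain. We have not shown that the exponent $\pi/(\pi-2\phi)$ is best possible, or that the factor $\sigma_0^q$ in (15) is needed. The example of Theorem 3.8 prescribes its windows and step lengths, and its function is not claimed to be twice differentiable. It therefore does not settle whether a margin is needed under (A2). Finally, an update with $q$ pairs costs $O(qn^2)$ operations by (8), in addition to the window test. Our analysis assumes exact arithmetic, and we have not tested the method numerically.
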